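\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\noindent{\bf Proof} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\ \ }
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\Retr}{Retr}

\begin{document}

\title{Sharp Convergence Rates for Learning Orthonormal Deep Nonlinear Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
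\maketitle

\begin{abstract}
Orthonormal weight matrices keep signals stable in deep networks. For linear activations, Riemannian gradient descent (RGD) is known to recover an orthonormal teacher locally at a rate polynomial in the depth. In this paper, we determine the local rate for nonlinear networks with tanh-type activations. For a random teacher with $N$ layers and width $d\ge\mathrm{poly}(N)$, we prove that the entire Hessian is approximated in operator norm by an explicit $N\times N$ matrix acting across layers. That matrix has condition number asymptotic to $6N^3$, and its inverse is tridiagonal. For a perfectly conditioned output layer and a sample size nearly linear in $d$, optimally tuned RGD therefore contracts the error by a factor of about $1-1/(3N^3)$ per step. A separate learning rate for each layer improves the speed by a factor of at most three, asymptotically. In contrast, mixing the gradients of adjacent layers gives a contraction factor independent of the depth. Some assumption on the teacher is necessary: the condition number can be as large as $e^{c\sqrt N}$.
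\end{abstract}

\section{Introduction}

\IEEEPARstart{O}{rthonormal} weights serve several purposes in deep learning: (i) they give a good initialization \cite{saxe}, (ii) with tanh-type activations they keep the input-output Jacobian well conditioned at large depth \cite{pennington17}, and (iii) they control the Lipschitz constant of the network \cite{cisse}. The constraint can be maintained during training by Riemannian methods \cite{li20} or by splitting methods \cite{wang26}.

How does depth affect the speed at which such a network is learned? Qin, Tan and Zhu \cite{qin} studied this question for linear networks with one unconstrained layer. They proved that Riemannian gradient descent (RGD), started near a teacher network, reaches accuracy $\epsilon$ in $O(N^2\kappa^2\log(1/\epsilon))$ steps, where $N$ is the depth and $\kappa$ is the condition number of the target. They left nonlinear networks and adaptive learning rates for future work.

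The theory of nonlinear networks does not settle these questions. Local recovery guarantees such as \cite{zhong} concern one hidden layer. Guarantees for deep overparameterized networks \cite{allenzhu,bombari} concern interpolation of the samples, in a regime where the weights are not identifiable. Identifiability and stability of deep tanh-type networks are studied in \cite{fefferman,fiedler,grohs}. We know of no earlier lower bound on the Hessian of a deep nonlinear network, in all parameter directions, that is polynomial in the depth. Undoing the layers one at a time would lose a factor at each layer.

\head{Our contribution}
We compute the Hessian at a random orthonormal teacher, with an error that is polynomial in $N$ and vanishes as the width grows (Theorem~\ref{thm:hessian}). The error bound holds in all directions simultaneously, so it controls the smallest eigenvalue. Three conclusions follow (Theorem~\ref{thm:rates}).
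\begin{itemize}
\item RGD recovers all weights to accuracy $\epsilon$ in $O(N^3\kappa^2\log(1/\epsilon))$ steps from $\mathrm{poly}(N,\kappa)\,d\log d$ samples.
\item The cubic dependence is sharp, including its leading constant, which does not depend on the activation. No choice of fixed layerwise learning rates changes the exponent.
\item An explicit tridiagonal matrix of learning rates reduces the count to $O(\kappa^2\log(N\kappa/\epsilon))$.
\end{itemize}
Theorem~\ref{thm:worst} shows that, unlike in the linear case, no polynomial rate holds for every teacher. As in \cite{qin}, the convergence guarantees are local.

\medskip\noindent{\bf Notation}: We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm of a matrix, tensor or tuple of matrices. The symmetric and skew-symmetric parts of $B$ are $\sym B$ and $\skw B$, and $\circ$ is the entrywise product. $\E_x$ averages over the input, and $\|v\|_\nu=(\E_x|v(x)|^\nu)^{1/\nu}$. Quadratic forms are identified with symmetric operators. Positive constants $c,C$ depend only on the activation, the constant $C_0$ below, and any fixed moment order $\nu$. They may change from line to line.

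\section{Riemannian Gradient Descent for Orthonormal Deep Nonlinear Neural Networks}

\head{Problem statement}
Let $N\ge2$ and $W=(W_1,\dots,W_N)$ with $W_k\in\R^{d\times d}$. The network is $f_W(x)=W_Nh_{N-1}$, where $h_0=x$ and $h_k=\sigma(W_kh_{k-1})$. Following \cite{qin}, we leave one layer free, here the last, and solve
\begin{equation}
\min_W\ g(W)=\frac1{2n}\sum_{i=1}^n|f_W(x_i)-y_i|^2\quad\text{s.t.}\quad W_k^\top W_k=I,\ \ k<N.
\end{equation}
The activation $\sigma$ is odd, smooth and bounded, and each of its derivatives is bounded. We assume $0<\sigma'\le1$, $\sigma'(0)=1$ and $\sigma'''(0)<0$. Examples are $\tanh z$, $\arctan z$ and $\operatorname{erf}(\sqrt\pi z/2)$.

\begin{definition}[Data model]\label{def:data}
The teacher $W^\star$ has independent Haar orthogonal hidden layers. Its output layer $W_N^\star$ is any matrix with singular values in $[1/\kappa,1]$. The labels are $y_i=f_{W^\star}(x_i)$. The inputs are i.i.d.\ and independent of the teacher. Their law is symmetric under $x\mapsto-x$, is whitened ($\E xx^\top=I$), and satisfies a logarithmic Sobolev inequality with constant $C_0$.
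\end{definition}
This covers Gaussian inputs and uniform inputs on a suitably scaled sphere or cube.

\head{Riemannian gradient descent (RGD)}
The tangent space of the orthogonal group at $W_k$ consists of the matrices $W_kB$ with $B$ skew-symmetric. We use the polar retraction $\Retr(B)=B(B^\top B)^{-1/2}$. Given a tangent step $Z$, the update is
\begin{equation}\label{eq:update}
W_k^+=\Retr(W_k-Z_k)\ \ (k<N),\qquad W_N^+=W_N-Z_N .
\end{equation}
RGD with learning rates $\mu_1,\dots,\mu_N>0$ takes $Z_k=\mu_kW_k\skw(W_k^\top\nabla_{W_k}g)$ for $k<N$, and $Z_N=\mu_N\nabla_{W_N}g$.

\head{Coupled learning rates}
Start from $q_0=1$ and define the usual signal propagation coefficients \cite{poole}:
\[
q_k=\E\,\sigma(z)^2,\qquad\alpha_k=\E\,\sigma'(z),\qquad\chi_k=\E\,\sigma'(z)^2,\qquad z\sim\mathcal N(0,q_{k-1}).
\]
They lie in $(0,1]$. The \emph{depth matrix} is the symmetric $N\times N$ matrix with entries
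\begin{equation}\label{eq:F}
F_{k\ell}=q_{k-1}\prod_{m=k}^{\ell-1}\alpha_m^2\prod_{m=\ell}^{N-1}\chi_m,\qquad k\le\ell .
\end{equation}
At the current iterate, put $U_0=I$, $U_k=W_k\cdots W_1$ and $G_k=U_k^\top(\nabla_{W_k}g)U_{k-1}$. \emph{Coupled RGD} is the update \eqref{eq:update} with
\begin{equation}\label{eq:coupled}
Z_k=U_k\Big(\sum_{\ell}(F^{-1})_{k\ell}\skw G_\ell+\frac{\mathbf 1_{\{k=N\}}}{q_{N-1}}\sym G_N\Big)U_{k-1}^\top .
\end{equation}
By Lemma~\ref{lem:F}, the sum has at most three terms. A step therefore costs $O(N)$ more matrix products than an RGD step. The coefficients depend only on $\sigma$ and $N$.

\section{Hessian Analysis}

\head{Tangent coordinates}
In this section $U_k=W_k^\star\cdots W_1^\star$, so $U_1,\dots,U_{N-1}$ are independent Haar matrices. Every tangent vector at $W^\star$ is uniquely of the form
\[
\Delta=\calU A=(U_kA_kU_{k-1}^\top)_{k\le N},
\]
where $A_1,\dots,A_{N-1}$ are skew-symmetric and $A_N$ is arbitrary. The letter $A$ always denotes such a tuple. Note that $\|\Delta\|_F\le\|A\|_F\le\kappa\|\Delta\|_F$. Define the rotated features and layer Jacobians
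\[
p_0=x,\qquad p_k=U_k^\top h_k=U_k^\top\sigma(U_kp_{k-1}),\qquad T_k=U_k^\top\diag\big(\sigma'(U_kp_{k-1})\big)U_k .
\]
By the chain rule, $Df_{W^\star}[\Delta]=U_N\xi_N$, where
\begin{equation}\label{eq:xi}
\xi_1=A_1x,\qquad\xi_{k+1}=T_k\xi_k+A_{k+1}p_k .
\end{equation}
The residual vanishes at the teacher, so the population Riemannian Hessian there is the Fisher form $H(\Delta)=\|U_N\xi_N\|_2^2$. We will show that $\|\xi_N\|_2^2$ is close to
\[
\calF(A)=\sum_{k,\ell}F_{k\ell}\langle A_k,A_\ell\rangle .
\]
We begin with the extreme eigenvalues $\lambda_{\min},\lambda_{\max}$ of $F$.

\begin{lemma}\label{lem:F}
$F$ is positive definite and $F^{-1}$ is tridiagonal. As $N\to\infty$,
\[
q_{N-1}\sim\frac1{|\sigma'''(0)|N},\qquad\lambda_{\max}\sim Nq_{N-1},\qquad\lambda_{\min}\sim\frac{q_{N-1}}{6N^2}.
\]
Moreover, $\cond(D^{1/2}FD^{1/2})\ge(2-o(1))N^3$ uniformly over positive diagonal matrices $D$.
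\end{lemma}
\begin{proof}
Write $\sigma(z)=z-\tau z^3+O(|z|^5)$ and $q=q_{k-1}$. Since $|\sigma(z)|<|z|$ for $z\ne0$, the sequence $q_k$ decreases to $0$. The expansion $q_k=q-6\tau q^2+O(q^3)$ gives $q_k\sim1/(6\tau k)$. Also,
\[
q_k-\alpha_k^2q=\E(\sigma(z)-\alpha_kz)^2\sim6\tau^2q^3,\qquad\chi_k-\alpha_k^2=\Var\sigma'(z)\sim18\tau^2q^2,
\]
and both quantities are positive for every $k$. Put
\[
b_k=\prod_{m=k}^{N-1}\frac{\chi_m}{\alpha_m^2},\qquad s_k=\frac{q_{k-1}}{b_k}\prod_{m=k}^{N-1}\alpha_m^2,\qquad s_0=0.
\]
Then $F_{k\ell}=b_kb_\ell s_{\min(k,\ell)}$ and $s_N=q_{N-1}$. Furthermore,
\[
1<\frac{s_{k+1}}{s_k}=\frac{q_k\chi_k}{q_{k-1}\alpha_k^4}=1+\frac{2+o(1)}{3k^2}.
\]
Thus $F$ is a diagonally rescaled covariance matrix of Brownian motion at the increasing times $s_k$. With the convention $y_0/b_0=0$,
\begin{equation}\label{eq:Finv}
y^\top F^{-1}y=\sum_{k=1}^N\frac{(y_k/b_k-y_{k-1}/b_{k-1})^2}{s_k-s_{k-1}} .
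\end{equation}
Uniformly in $N\ge k$, the numbers $b_k$ and $s_k/s_N$ lie in $[c,C]$ and equal $1+O(1/k)$. Likewise $(s_k-s_{k-1})^{-1}$ is at most $Ck^2/s_N$, and is asymptotic to $3k^2/(2s_N)$ as $k\to\infty$.

The eigenvalue $\lambda_{\max}$ lies between $N^{-1}\sum_{k,\ell}F_{k\ell}$ and $\tr F$, both asymptotic to $Ns_N$. Absolute row sums give $\|F^{-1}\|\le(6+o(1))N^2/s_N$. Alternating signs on the last $\lfloor\sqrt N\rfloor$ coordinates give the matching lower bound in \eqref{eq:Finv}.

For the last claim we use the sign-flip argument of \cite{bauer}. The vectors with entries $b_ks_k$ and $(-1)^kb_ks_k$ have the same value of $y^\top Dy$. The ratio of their values in \eqref{eq:Finv} is therefore a lower bound for the condition number. That ratio is
\[
\frac1{s_N}\sum_{k=1}^N\frac{(s_k+s_{k-1})^2}{s_k-s_{k-1}}\sim2N^3 .
\]
\end{proof}

\head{Probabilistic tools}
For the rest of this section, $K$ denotes a number at most $N^C$, and we assume $d\ge N^C$ for a large enough $C$. A nonnegative random variable is \emph{small} if its expectation is at most $Kd^{-1/9}$. If it depends on $A$, we take the supremum over $\|A\|_F\le1$ \emph{before} the expectation. Constants are uniform in the layer indices. In each induction over layers, the previous error enters with coefficient at most one, so the induction costs only a factor $N$.

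\emph{Inputs.} Call a vector function of $x$ \emph{regular} if it is odd and $C$-Lipschitz. By orthonormality, every $p_k$ and $h_k$ is regular with constant $1$. The logarithmic Sobolev inequality implies the Poincar\'e inequality $\Var v\le C\|\nabla v\|_2^2$ and sub-Gaussian concentration of Lipschitz functions. Hence, for regular $y,y^\circ$, a matrix $B$ and a scalar function $v$,
\begin{equation}\label{eq:reg}
\|By\|_\nu\le C\|B\|_F,\quad\Var(y^\top By^\circ)\le C\|B\|_F^2,\quad|\E_x[vy]|\le C\|v\|_2,\quad\big\||y|^2-\E_x|y|^2\big\|_\nu\le C\sqrt d .
\end{equation}
In particular, $\|\xi_k\|_\nu\le K$ when $\|A\|_F\le1$. Replacing the layers one at a time and using \eqref{eq:reg} shows that $p_k$ and $\xi_k$ are $K$-Lipschitz maps from $(U_j)_{j<N}$, with the Frobenius norm, to $L^\nu$.

\emph{Weights.} An $L$-Lipschitz function of independent Haar matrices in $SO(d)$ deviates from its mean by more than $Ls$ with probability at most $2e^{-cds^2}$ \cite[Ch.~5]{meckes}. We apply this only to functions unchanged by flipping the sign of a row, so it holds on $O(d)$ too. The same bound holds for a uniform unit vector and for $\gamma\sim\mathcal N(0,I/d)$. We also use Gaussian integration by parts:
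\begin{equation}\label{eq:ibp}
\E_\gamma[\Phi(\gamma)\,\gamma^\top B\gamma]=d^{-1}\tr(B)\,\E_\gamma\Phi+d^{-2}\,\E_\gamma\langle\nabla^2\Phi,B\rangle .
\end{equation}

\emph{Gaussian blocks.} Let $U$ be Haar in dimension $d'\in[d/2,d]$. Split its rows into $O(d^{1/4})$ blocks of size at most $d^{3/4}$. Multiply each block on the left by $(BB^\top)^{1/2}$, where $B$ is an independent matrix of the same shape as the block with $\mathcal N(0,1/d')$ entries. Call the resulting matrix $\Gamma$ and its rows $\gamma_i$. By the polar decomposition, the rows within each block are independent copies of $\gamma\sim\mathcal N(0,I/d')$. The standard bounds on extreme singular values of Gaussian matrices give
\begin{equation}\label{eq:close}
\E\|\Gamma-U\|^2\le Cd^{-1/4}.
\end{equation}
Let $X(\gamma)$ be a linear map from a space of dimension at most $Nd^2$ into a Hilbert space. Then
\begin{align}
\E\Big\|\sum_iX(\gamma_i)-d'\,\E X(\gamma)\Big\|&\le Cd^{5/8}\sqrt{\log d}\ \big(\E\|X(\gamma)\|^2\big)^{1/2},\label{eq:hoef}\\
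\E\Big\|\sum_iX(\gamma_i)\Big\|&\le2d'\|\E X(\gamma)\|+Cd^{1/4}\log d\ \E\max_i\|X(\gamma_i)\|\quad\text{if }X\succeq0.\label{eq:cher}
\end{align}
These follow by applying two inequalities from \cite{tropp16} to each block and adding. The first, used after symmetrization, is $\E\|\sum\varepsilon_iX_i\|\le C(\log d\sum\|X_i\|^2)^{1/2}$ for random signs and fixed matrices of dimension at most $d^C$. It applies because the ranges of the $X(\gamma_i)$ span at most $Nd^3$ dimensions. The second is $\E\|\sum X_i\|\le2\|\sum\E X_i\|+C\log d\,\E\max\|X_i\|$ for independent $X_i\succeq0$ of such dimension.

\head{One random layer}
Say that a smooth function $\phi$ has \emph{order $J$ at variance $q$} if it has the parity of $J$, $\sup|\phi^{(J)}|\le C$, and $\E\phi^{(j)}(z)=0$ for all $j<J$ and $z\sim\mathcal N(0,q)$. A tilde denotes evaluation at an independent input $\tilde x$.

\begin{lemma}\label{lem:kernel}
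(a) For each $k<N$, outside an event of probability $2e^{-cd}$ determined by $U_1,\dots,U_k$, we have $\||p_k|^2/d-q_k\|_\nu\le K/\sqrt d$ for every fixed $\nu$.

(b) Let $y$ be regular with values in $\R^{d'}$, and suppose $\||y|^2/d'-q\|_\nu\le K/\sqrt d$ for every fixed $\nu$. If $\phi$ has order $J\le4$ at variance $q$, then the kernel $\calK_\phi(x,\tilde x)=\E_\gamma[\phi(\gamma^\top y)\phi(\gamma^\top\tilde y)]$ satisfies $\|\calK_\phi\|_\nu\le Kd^{-J/2}$.
\end{lemma}
\begin{proof}
(a) Put $\hat q_k=|p_k|^2/d$. Given $x$ and the earlier layers, $U_kp_{k-1}$ has the law of $(d\hat q_{k-1})^{1/2}w/|w|$ with $w\sim\mathcal N(0,I)$. In this coupling, $\sqrt{\hat q_k}$ differs from $|\sigma(\sqrt{q_{k-1}}w)|/\sqrt d$ by at most
\[
\big|\sqrt{\hat q_{k-1}}-\sqrt{q_{k-1}}\big|+\big|1-|w|/\sqrt d\big|.
\]
The variable $|\sigma(\sqrt{q_{k-1}}w)|$ has second moment $dq_k$ and variance at most $1$. By induction, the root mean square of $\sqrt{\hat q_k}-\sqrt{q_k}$ is at most $CN/\sqrt d$. Since $\E_x\hat q_k$ is $(K/\sqrt d)$-Lipschitz in the weights, concentration and the last bound in \eqref{eq:reg} prove (a).

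(b) Put $\hat q=|y|^2/d'$, $\check q=|\tilde y|^2/d'$, $\varrho=\langle y,\tilde y\rangle/d'$, and $\phi_j(s)=\E_{z\sim\mathcal N(0,s)}\phi^{(j)}(z)$. Taylor expansion in the covariance, using Price's theorem \cite{price}, gives
\[
\calK_\phi=\sum_{j<J}\frac{\varrho^j}{j!}\,\phi_j(\hat q)\phi_j(\check q)+O(|\varrho|^J).
\]
Terms with $J-j$ odd vanish by parity. For the others, the identity $\phi_j'=\phi_{j+2}/2$ gives $|\phi_j(s)|\le C|s-q|^{(J-j)/2}$. Hence $|\calK_\phi|\le C(|\varrho|+|\hat q-q|+|\check q-q|)^J$. Finally, $\|\varrho\|_\nu\le C/\sqrt d$ by \eqref{eq:reg}.
\end{proof}

All errors below are polynomially bounded, so the exceptional events in (a) do not affect smallness. Fix $k<N$. Write $p=p_{k-1}$, $q=q_{k-1}$, $U=U_k$ with rows $u_i$, and $z_i=u_i^\top p$. Orders are taken at variance $q$, and $\psi=\sigma\sigma'$.

The next lemma says that the nonlinear part of a new layer is almost orthogonal to any previously determined space of functions, even one as large as the whole parameter space.

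\begin{lemma}\label{lem:fresh}
Let $r$ have order $3$, with $|r'|,|r''|\le C$. Fix $S\subset\{1,\dots,d\}$ with $|S|\ge d/2$. Let $V\subset L^2$ be a subspace of dimension at most $Nd^2$, determined by the earlier layers and the rows $u_j$ with $j\notin S$. With probability at least $1-Ce^{-\sqrt d}$,
\[
\sum_{i\in S}\big(\E_x[v\,r(z_i)]\big)^2\le Kd^{-2/9}\|v\|_2^2\qquad\text{for all }v\in V .
\]
\end{lemma}
\begin{proof}
Let $d'=|S|$, and let $y$ be the projection of $p$ onto the orthogonal complement of the rows outside $S$. The quantity $\E_x|y|^2/d'=\sum_{i\in S}\E_xz_i^2/d'$ is $(C/\sqrt d)$-Lipschitz in $U$ and has mean $\E_x|p|^2/d$. So Lemma~\ref{lem:kernel}(b) applies to $y$, except with probability $Ce^{-cd}$.

Condition on the earlier layers and the rows outside $S$. The other rows form a Haar matrix in dimension $d'$, which we again call $U$. Let $\Pi$ be the orthogonal projection onto $V$, and put $Y(\gamma)=\Pi[r(\gamma^\top y)]$. Regarding $\calK_r$ as an integral operator, we have $\E\,Y\otimes Y=\Pi\calK_r\Pi$. Therefore
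\[
\|\E\,Y\otimes Y\|\le Kd^{-3/2},\qquad\E\|Y\|_2^2\le\sqrt{\dim V}\,\|\calK_r\|_2\le Kd^{-1/2}.
\]
Since $\|Y(\gamma)\|_2$ is $C$-Lipschitz in $\gamma$, also $\E\max_i\|Y(\gamma_i)\|_2^2\le Kd^{-1/2}$. By \eqref{eq:cher}, the map $a\mapsto\Pi[a^\top r(\Gamma y)]$ has expected norm at most $Kd^{-1/8}\sqrt{\log d}$.

The function $a^\top(r(\Gamma y)-r(Uy))$ is odd, and its gradient in $y$ is
\[
(\Gamma-U)^\top\big(a\circ r'(\Gamma y)\big)+U^\top\big(a\circ(r'(\Gamma y)-r'(Uy))\big).
\]
The Poincar\'e inequality and \eqref{eq:reg} bound the $L^2$ norm of this function by $C\|\Gamma-U\||a|$. By \eqref{eq:close}, the bound on the expected norm therefore holds with $U$ in place of $\Gamma$. The same calculation shows that this norm is $C$-Lipschitz in $U$. Apply concentration and pass to the adjoint.
\end{proof}

\begin{lemma}\label{lem:moments}
(a) There are deterministic scalars $c_{km},c'_{km}$, with $c_{kk}=q_k$, such that $\|\E_x[p_kp_m^\top]-c_{km}I\|$ is small for $m\le k$, and $\|\E_x[\psi(z)p_m^\top]-c'_{km}U\|$ is small for $m<k$.

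(b) Let $\phi$ be $\sigma'-\alpha_k$ or $(\sigma')^2-\chi_k$, and let $m,l<k$. Then
\[
\max_i\big\|(I-u_iu_i^\top)\,\E_x[\phi(z_i)\,p_mp_l^\top]\big\|\quad\text{is small.}
\]
\end{lemma}
\begin{proof}
(a) Write $p_k=\alpha_kp+U^\top r(z)$, where $r(s)=\sigma(s)-\alpha_ks$ has order $3$. For $m<k$, Lemma~\ref{lem:fresh} with $V$ spanned by the coordinates of $p_m$ shows that $\|\E_x[r(z)p_m^\top]\|$ is small.

Now consider $B=\E_x[r(z)r(z)^\top]$. Each diagonal entry is a $C$-Lipschitz function of $u_i$. Its mean is within $K/\sqrt d$ of $q_k-\alpha_k^2q$, by the coupling in Lemma~\ref{lem:kernel}(a). The largest deviation from this value is thus small.

Average the block $B_{S,S^c}$, padded with zeros, over all $S$ of size $\lceil d/2\rceil$. The result is the off-diagonal part of $B$ times a number at least $1/4$. Each block has small norm, by Lemma~\ref{lem:fresh} with $V$ spanned by the $r(z_j)$, $j\notin S$. Hence $\|B-(q_k-\alpha_k^2q)I\|$ is small.

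Induction from $\E_xp_0p_0^\top=I$ proves the first claim. For the second, write $\psi$ as a linear function plus a function of order $3$, and apply Lemma~\ref{lem:fresh} again.

(b) The function $\phi$ has order $2$. Write $\phi(s)=\eta(s^2-q)+\varphi(s)$, where $|\eta|\le C$ and $\varphi$ has order $4$. Put $\Sigma_m=\E_x[p_mp^\top]$ and $X=p_mp_l^\top-\E_x[p_mp_l^\top]$. Define
\begin{align*}
R(u)&=\E_x[\phi(u^\top p)p_mp_l^\top]-2\eta(\Sigma_mu)(\Sigma_lu)^\top\\
&=\E_x[\phi(u^\top p)]\,\E_x[p_mp_l^\top]+\E_x[\varphi(u^\top p)X]+\eta\,\calQ[uu^\top].
\end{align*}
Here $\calQ$ is the joint fourth cumulant tensor of $(p,p,p_m,p_l)$, contracted in its first two indices. Take $u=\gamma$. By Lemma~\ref{lem:kernel}(b), the first term has mean square operator norm at most $K/d$. The second has mean square Frobenius norm
\[
\E[\calK_\varphi\langle X,\tilde X\rangle]\le Kd^{-2}\cdot Cd\le K/d .
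\]

For the third term, stack $y=(p,p_m,p_l)$, which is regular. For a symmetric $3$-tensor $B$, consider the Appell polynomial
\[
v=B[y,y,y]-3B[\E_xyy^\top,y].
\]
It is odd, and its gradient in $y$ is $3B[yy^\top-\E_xyy^\top,\cdot]$. So $\|v\|_2\le C\|B\|_F$ by the Poincar\'e inequality and \eqref{eq:reg}. Moreover, $\E_x[y_jv]$ is the inner product of $B$ with the $j$th slice of the fourth cumulant tensor of $y$. Every slice thus has norm at most $C$, and $\|\calQ\|_F^2\le Cd$. Also, $\calQ[I]=\E_x[|p|^2X]-2\Sigma_m\Sigma_l^\top$ has Frobenius norm at most $C\sqrt d$, by the second and fourth bounds in \eqref{eq:reg}. Consequently,
\[
\E_\gamma\|\calQ[\gamma\gamma^\top]\|_F^2=d^{-2}\big(2\|\calQ\|_F^2+\|\calQ[I]\|_F^2\big)\le C/d .
\]

We have shown that $\E_\gamma\|R(\gamma)\|\le K/\sqrt d$. By \eqref{eq:reg}, $\|R(u)-R(w)\|\le C(1+|u|+|w|)|u-w|$. The bound thus transfers to the uniform unit vector $\gamma/|\gamma|$, and concentration shows that $\max_i\|R(u_i)\|$ is small. Finally, $\max_i|(I-u_iu_i^\top)\Sigma_mu_i|$ is small by (a).
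\end{proof}

\head{Splitting the tangent field}
Put $J_m=T_{k-1}\cdots T_m$ and $a_m=\alpha_{k-1}\cdots\alpha_m$, with $J_k=I$ and $a_k=1$. By \eqref{eq:xi}, $\xi_k=\bar\xi+\zeta$, where
\[
\bar\xi=\sum_{m\le k}a_mA_mp_{m-1},\qquad\zeta=\sum_{m\le k}(J_m-a_mI)A_mp_{m-1}.
\]
Neither part depends on $U$. The first can have a large component along a single neuron. Skew-symmetry controls that component, because
\begin{equation}\label{eq:perp}
u_i^\top\bar\xi=\sum_{m\le k}a_mv_{mi}^\top p_{m-1},\qquad v_{mi}=A_m^\top u_i\perp u_i,\qquad\sum_i|v_{mi}|^2=\|A_m\|_F^2 .
\end{equation}
The second part is spread over all neurons, whatever $A$ is, as we now show.

\begin{lemma}\label{lem:spread}
Let $L(u)=\sup_{\|A\|_F\le1}\|u^\top\zeta\|_2$. Averaging over $\gamma$ and the earlier layers, $\E L(\gamma)^2\le K(\log d)/d$.
\end{lemma}
\begin{proof}
Put $\beta=(J_m-a_mI)^\top\gamma$, an even function of $x$. Apply the Poincar\'e inequality to the odd function $\beta^\top A_mp_{m-1}$, and then to the coordinates of $A_m^\top\beta$. This gives
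\[
\|\beta^\top A_mp_{m-1}\|_2\le C\|A_m\|_F\Big(\big(\E_x\|\nabla\beta\|^4\big)^{1/4}+|\E_x\beta|\Big).
\]
Differentiating the product $T_m\cdots T_{k-1}\gamma$ yields
\[
\|\nabla\beta\|\le C\sum_{j=m}^{k-1}\max_i|(U_jJ_{j+1}^\top\gamma)_i| .
\]
For fixed $x$, these entries are centered Gaussians of variance at most $1/d$. Hence $\E\|\nabla\beta\|^4\le K(\log d)^2/d^2$.

Since $\E_\gamma|\E_x\beta|^2=\|\E_xJ_m-a_mI\|_F^2/d$, it remains to prove $\E\|\E_xJ_m-a_mI\|_F^2\le K$. Fix $m\le j<k$, and let $J=T_{j-1}\cdots T_m$ and $\phi=\sigma'-\alpha_j$. The rows of $U_j\E_x[(T_j-\alpha_jI)J]$ are the values of
\[
\pi(u)=\E_x[\phi(u^\top p_{j-1})J^\top u]
\]
at the rows of $U_j$. Use \eqref{eq:ibp} with $B=J\tilde J^\top$, and Lemma~\ref{lem:kernel}(b) at layer $j$, to get
\[
\E_\gamma|\pi(\gamma)|^2\le\E|\calK_\phi|+C/d\le K/d .
\]
Also $|\pi(\gamma)-\pi(\gamma/|\gamma|)|\le C\big||\gamma|-1\big|$. Thus $\E\|\E_x[(T_j-\alpha_jI)J]\|_F^2\le K$. Telescoping over $j$ finishes the proof.
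\end{proof}

\begin{lemma}\label{lem:sums}
Let $\phi$ be $\sigma'-\alpha_k$ or $(\sigma')^2-\chi_k$, and let $m<k$. The following are small:
\[
\text{(a) }\Big|\sum_i\E_x[\phi(z_i)(u_i^\top\zeta)^2]\Big|,\quad
\text{(b) }\Big(\sum_i\big|\E_x[\phi(z_i)(u_i^\top\zeta)p_m]\big|^2\Big)^{\frac12},\quad
\text{(c) }\Big(\sum_i\big|\E_x[\psi(z_i)\,u_i^\top\zeta]\big|^2\Big)^{\frac12}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: passing to Gaussian averages.} For $\vartheta\in\{\phi,\psi\}$, pointwise in $x$,
\[
|\vartheta(\Gamma p)\circ\Gamma\zeta-\vartheta(Up)\circ U\zeta|\le C\Big(\|\Gamma-U\|+\max_i|(\gamma_i-u_i)^\top p|\Big)|\zeta| .
\]
As $p$ is sub-Gaussian, the right side has $L^2$ norm at most $K\|\Gamma-U\|\sqrt{\log d}$, which is small by \eqref{eq:close}. By \eqref{eq:reg}, we may therefore replace $u_i$ by $\gamma_i$ in (a)--(c).

Each summand is then a quadratic form in $A$ of norm at most $CL(\gamma_i)^2$. Since $L$ is a seminorm, Gaussian moment comparison gives $(\E_\gamma L^4)^{1/2}\le C\E_\gamma L^2$. By \eqref{eq:hoef} and Lemma~\ref{lem:spread}, each sum differs from $d$ times the Gaussian average of its summand by a form of expected norm at most $Kd^{-3/8}(\log d)^{3/2}$. Both this error and its square root are small.

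\emph{Step 2: the radial component.} We claim that $R_k=d^{-1/2}\|\langle\xi_k,p_{k-1}\rangle\|_2$ is small for every $k<N$. By skew-symmetry, $R_1=0$, and for $k+1<N$,
\[
\langle\xi_{k+1},p_k\rangle=\psi(z)^\top U\bar\xi+\psi(z)^\top U\zeta .
\]
The functions $\psi(z)^\top U\bar\xi$ and $\langle\bar\xi,p\rangle$ have variance at most $K$, by \eqref{eq:reg}. Their means, divided by $\sqrt d$, are small by Lemma~\ref{lem:moments}(a) and $\tr A_m=0$. So their $L^2$ norms divided by $\sqrt d$ are small.

For the remaining term, replace $U$ by $\Gamma$ as in Step 1. Apply \eqref{eq:hoef} to the map $A\mapsto d^{-1/2}\psi(\gamma^\top p)\gamma^\top\zeta\in L^2$, whose norm is at most $CL(\gamma)/\sqrt d$. Up to a small $L^2$ error,
\[
d^{-1/2}\psi(z)^\top U\zeta=d^{-1/2}\,\E_\gamma[\psi'(\gamma^\top p)]\,\langle\zeta,p\rangle .
\]
Since $|\psi(s)|\le|s|$, Gaussian integration by parts gives $|\E_\gamma\psi'(\gamma^\top p)|\le1$. Thus $R_{k+1}$ exceeds $R_k$ by at most a small quantity. This proves the claim, and shows that $d^{-1/2}\|\langle\zeta,p\rangle\|_2$ is small.

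Split $\zeta=\zeta_\parallel+\zeta_\perp$ pointwise into components parallel and orthogonal to $p$. We have $q\ge c/N$ by Lemma~\ref{lem:F}. By Lemma~\ref{lem:kernel}(a), $|p|^2\ge qd/2$ except on inputs of probability $K/d$. On those inputs we use $\|\zeta\|_4\le K$. It follows that $\|\zeta_\parallel\|_2$ is small.

\emph{Step 3: the Gaussian averages.} For (a), formula \eqref{eq:ibp} gives
\[
d\,\E_\gamma[\phi(\gamma^\top p)(\gamma^\top\zeta)^2]=|\zeta|^2\,\E_\gamma\phi(\gamma^\top p)+d^{-1}\langle\zeta,p\rangle^2\,\E_\gamma\phi''(\gamma^\top p).
\]
Here $|\E_\gamma\phi(\gamma^\top p)|\le C\big||p|^2/d-q\big|$. So (a) follows from Lemma~\ref{lem:kernel}(a) and Step 2.

For (b) and (c), take $(\vartheta,\omega)=(\phi,p_m)$ and $(\psi,1)$ respectively. We must bound
\[
\Big(d\,\E_\gamma\big|\E_x[\vartheta(\gamma^\top p)(\gamma^\top\zeta)\,\omega]\big|^2\Big)^{1/2}.
\]
The part $\zeta_\parallel$ contributes at most $C\|\zeta_\parallel\|_2$, by \eqref{eq:reg}. For $\zeta_\perp$, expand the square using two inputs. Apply \eqref{eq:ibp} with $\Phi=\vartheta(\gamma^\top p)\vartheta(\gamma^\top\tilde p)$ and $B=\zeta_\perp\tilde\zeta_\perp^\top$. Three of the four terms from $\nabla^2\Phi$ vanish by orthogonality. The square is thus at most
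\[
\E\Big[|\langle\omega,\tilde\omega\rangle|\Big(|\zeta||\tilde\zeta||\calK_\vartheta|+\frac Cd\,|\langle\zeta_\perp,\tilde p\rangle|\,|\langle\tilde\zeta_\perp,p\rangle|\Big)\Big].
\]
By independence and \eqref{eq:reg}, $\|\langle\zeta_\perp,\tilde p\rangle\|_\nu\le K$. In (b), $\|\langle\omega,\tilde\omega\rangle\|_\nu\le C\sqrt d$ and $\vartheta$ has order $2$. In (c), $\omega=1$ and $\vartheta$ has order $1$. In both cases, H\"older's inequality and Lemma~\ref{lem:kernel}(b) give the bound $K/\sqrt d$.
\end{proof}

We can now propagate the Hessian through the network.

\begin{theorem}\label{thm:hessian}
Assume the data model of Definition~\ref{def:data} and $d\ge N^C$. With probability at least $1-e^{-\sqrt d}$ over the teacher, simultaneously for all $A$,
\[
\Big|\,\E_x\big|(W_N^\star)^{-1}Df_{W^\star}(x)[\calU A]\big|^2-\sum_{k,\ell}F_{k\ell}\langle A_k,A_\ell\rangle\Big|\le N^Cd^{-1/9}\|A\|_F^2 .
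\]
\end{theorem}
\begin{proof}
The first term equals $\|\xi_N\|_2^2$. We track $\|\xi_k\|_2^2$ and $M_k=\E_x[\xi_kp_{k-1}^\top]$.

\emph{Energy.} With $\phi=(\sigma')^2-\chi_k$,
\begin{equation}\label{eq:energy}
\|T_k\xi_k\|_2^2-\chi_k\|\xi_k\|_2^2=\sum_i\E_x\big[\phi(z_i)(u_i^\top\bar\xi+u_i^\top\zeta)^2\big].
\end{equation}
Expand the square. The term quadratic in $\bar\xi$ is small by \eqref{eq:perp} and Lemma~\ref{lem:moments}(b). The cross term is small by \eqref{eq:perp}, Cauchy--Schwarz and Lemma~\ref{lem:sums}(b). The last term is small by Lemma~\ref{lem:sums}(a).

\emph{Correlation with the features.} The matrix $B=U\,\E_x[T_k\xi_kp_k^\top]\,U^\top$ has entries
\[
B_{ij}=\E_x[\sigma'(z_i)(u_i^\top\xi_k)\sigma(z_j)].
\]
Its diagonal entries are $\E_x[\psi(z_i)u_i^\top(\bar\xi+\zeta)]$. They form a vector of small norm, by \eqref{eq:perp}, Lemma~\ref{lem:moments}(a) and Lemma~\ref{lem:sums}(c). For $i\ne j$, put $\phi=\sigma'-\alpha_k$ and $r(s)=\sigma(s)-\alpha_ks$. Then
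\[
B_{ij}=\alpha_k^2\,u_i^\top M_ku_j+\alpha_k\,\E_x[\phi(z_i)(u_i^\top\xi_k)p^\top]u_j+\E_x[\sigma'(z_i)(u_i^\top\xi_k)\,r(z_j)].
\]
The second terms form a matrix of small Frobenius norm, by \eqref{eq:perp} and Lemmas~\ref{lem:moments}(b) and~\ref{lem:sums}(b).

For the third terms, apply Lemma~\ref{lem:fresh} for each $i$, with $S=\{j:j\ne i\}$. Take $V$ to consist of the functions $\sigma'(z_i)u_i^\top\xi_k$ as $A$ varies. This space has dimension at most $Nd^2$ and depends only on $u_i$ and the earlier layers. Except with probability $Cde^{-\sqrt d}$, the squares of the third terms sum to at most
\[
Kd^{-2/9}\sum_i\|u_i^\top\xi_k\|_2^2\le Kd^{-2/9}.
\]
So, up to a small Frobenius error, $B$ is the off-diagonal part of $\alpha_k^2UM_kU^\top$.

\emph{Induction.} Define $\bar M_1=A_1=M_1$ and $\bar M_{k+1}=\alpha_k^2\bar M_k+q_kA_{k+1}$. For $k<N$, the matrix $U\bar M_kU^\top$ is skew-symmetric and has zero diagonal. Deleting a diagonal does not increase the Frobenius norm. Hence
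\[
\|\E_x[T_k\xi_kp_k^\top]-\alpha_k^2\bar M_k\|_F\le\|M_k-\bar M_k\|_F+\text{a small quantity}.
\]
By \eqref{eq:xi} and Lemma~\ref{lem:moments}(a), the same bound holds for $\|M_{k+1}-\bar M_{k+1}\|_F$. All these errors are therefore small. Squaring \eqref{eq:xi} and using \eqref{eq:energy} now gives, up to a small error,
\[
\|\xi_{k+1}\|_2^2=\chi_k\|\xi_k\|_2^2+2\alpha_k^2\langle A_{k+1},\bar M_k\rangle+q_k\|A_{k+1}\|_F^2 .
\]
Started from $\|\xi_1\|_2^2=\|A_1\|_F^2$, the exact recursion ends at $\calF(A)$. Since $\chi_k\le1$, the error $|\|\xi_N\|_2^2-\calF(A)|$ is small. Its supremum over $\|A\|_F\le1$ is $K$-Lipschitz in the weights, so concentration gives the stated probability.
\end{proof}

The labels play no role in Theorem~\ref{thm:hessian}, so it also describes the Fisher matrix at a random orthogonal initialization. The formula does rely on the constraint. For $N=2$, $\sigma=\tanh$ and Gaussian inputs, the non-tangent direction $A_1=I/\sqrt d$, $A_2=0$ gives $\E[z^2\sigma'(z)^2]$, which is strictly less than $F_{11}=\chi_1$.

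\section{Convergence Analysis}

\head{Distance measure}
Since $\sigma$ is odd, signed permutations of the hidden neurons leave the network unchanged. We therefore use
\[
\dist^2(W,W^\star)=\min_{P_1,\dots,P_{N-1}}\sum_{k=1}^N\|W_k-P_kW_k^\star P_{k-1}^\top\|_F^2,
\]
where the $P_k$ are signed permutation matrices and $P_0=P_N=I$. All our estimates hold simultaneously for these equivalent copies of $W^\star$.

Let $\|v\|_{n,\nu}=(n^{-1}\sum_i|v(x_i)|^\nu)^{1/\nu}$. The Riemannian Hessian of $g$ at the teacher is $H_n(\Delta)=\|Df_{W^\star}[\Delta]\|_{n,2}^2$. The next lemma compares it with $H$ and bounds the error of linearizing the gradient.

\begin{lemma}\label{lem:sample}
Let $d\ge N^C$, $n\ge Cd\log d$ and $\Lambda=1+d/\sqrt n$. For any teacher, the following hold with probability at least $1-d^{-2}$ over the samples. First,
\[
\|H_n-H\|\le N^C\sqrt{(d+\log n)(\log d)/n}.
\]
Second, for every feasible $W=W^\star+E$ with $\Lambda\|E\|_F\le1$, the Euclidean derivatives satisfy
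\[
\|\nabla g(W)-\nabla^2g(W^\star)E\|_F\le N^C\Lambda\|E\|_F^2,\qquad\|\nabla^2g(W^\star)\|\le N^C .
\]
\end{lemma}
\begin{proof}
$H_n$ averages independent positive semidefinite matrices of norm at most $N|x_i|^2$, and $\|H\|\le N^C$. Truncate at $|x_i|^2\le C(d+\log n)$. With probability at least $1-e^{-d}$ no sample is affected, and the mean changes by at most $N/n$. The matrix Bernstein inequality \cite{tropp15} gives the first claim.

Let $h_k^\star$ be the teacher's features and $\nu\in\{2,4\}$. For a unit vector $v$, the quantity $(\sum_i|v^\top h_k^\star(x_i)|^\nu)^{1/\nu}$ is a $1$-Lipschitz function of the sample with mean at most $Cn^{1/\nu}$. The logarithmic Sobolev inequality tensorizes. Concentration and a $1/2$-net thus bound the supremum over $v$ by $C(n^{1/\nu}+\sqrt d)$, except with probability $e^{-d}$. Applying this to each row of a matrix $B$ gives
\begin{equation}\label{eq:emp}
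\|Bh_k^\star\|_{n,2}\le C\|B\|_F,\qquad\|Bh_k^\star\|_{n,4}^2\le C\Lambda\|B\|_F^2 .
\end{equation}

Put $m_E(x)=\|E\|_F+\sum_k|E_kh_{k-1}^\star(x)|$. On the segment from $W^\star$ to $W$, the hidden matrices have norm at most $1$ and the output matrix has norm at most $2$. Every feature and preactivation therefore differs from the teacher's by at most $m_E(x)$. Telescoping the products in the chain rule gives
\[
|Df_{W'}(x)[\Delta]-Df_{W^\star}(x)[\Delta]|\le N^Cm_E(x)\,m_\Delta(x)
\]
for every $W'$ on the segment and every tuple $\Delta$. By \eqref{eq:emp}, the right side has empirical $L^2$ norm at most $N^C\Lambda\|E\|_F\|\Delta\|_F$. Also $\|Df_{W^\star}[\Delta]\|_{n,2}\le N^C\|\Delta\|_F$. Integration along the segment yields
\[
\|f_W-f_{W^\star}-Df_{W^\star}[E]\|_{n,2}\le N^C\Lambda\|E\|_F^2 .
\]
Substitute these bounds into $\langle\nabla g(W),\Delta\rangle=n^{-1}\sum_i\langle f_W(x_i)-y_i,Df_W(x_i)[\Delta]\rangle$.
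\end{proof}

\head{Main results}
Set
\[
\mu=\frac2{\lambda_{\max}+2q_{N-1}},\qquad\theta_N=\mu\lambda_{\min}=\frac{1+o(1)}{3N^3}.
\]
The last equality is Lemma~\ref{lem:F}. Here and below, $o(1)$ depends only on $\sigma$ and $N$, and tends to zero as $N\to\infty$.

\begin{theorem}\label{thm:rates}
Assume the data model of Definition~\ref{def:data}. Let $\delta\in(0,1/2)$ and $K_0=(N\kappa/\delta)^C$, with $C$ large enough. Suppose $d\ge K_0$ and $n\ge K_0d\log d$. With probability at least $1-1/d$, the following hold. In (a) and (c), the initialization is any feasible point with
\[
\dist(W^{(0)},W^\star)\le K_0^{-1}\min\{1,\sqrt n/d\}.
\]
\begin{enumerate}
\item[(a)] RGD with the common learning rate $\mu$ satisfies
\[
\dist(W^{(t)},W^\star)\le2\Big(1-\frac{(1-\delta)\theta_N}{\kappa^2}\Big)^t\dist(W^{(0)},W^\star).
\]
\item[(b)] Let $\kappa=1$. Suppose RGD with fixed rates $\mu_1,\dots,\mu_N$ satisfies $\dist(W^{(t)},W^\star)\le B\rho^t\dist(W^{(0)},W^\star)$ for some finite $B$, all $t$, and all $W^{(0)}$ in some neighborhood of $W^\star$. Then
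\[
\rho\ge1-\frac{1+\delta+o(1)}{N^3},\qquad\text{and}\qquad\rho\ge1-\frac{1+\delta+o(1)}{3N^3}\ \text{ if the rates are equal.}
\]
\item[(c)] Coupled RGD \eqref{eq:coupled} satisfies
\[
\dist(W^{(t)},W^\star)\le C\kappa N^{3/2}\Big(1-\frac{1-\delta}{\kappa^2}\Big)^t\dist(W^{(0)},W^\star).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\varepsilon=\delta\theta_N/(3\kappa^2)$ and $q=q_{N-1}=F_{NN}$. Lemma~\ref{lem:F} gives $\lambda_{\min}\ge cN^{-3}$. For $K_0$ large enough, the additive errors in Theorem~\ref{thm:hessian} and Lemma~\ref{lem:sample} therefore become relative errors:
\begin{equation}\label{eq:sandwich}
(1-\varepsilon)\kappa^{-2}\calF(A)\le H_n(\calU A)\le(1+\varepsilon)\calF(A).
\end{equation}
Theorem~\ref{thm:hessian} with only $A_N$ nonzero also shows that $\E_x[h^\star_{N-1}h_{N-1}^{\star\top}]$ is close to $qI$. Treating the hidden layers and the output layer separately, and using Cauchy--Schwarz, we obtain
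\begin{equation}\label{eq:spec}
(1-\varepsilon)\kappa^{-2}\lambda_{\min}I\preceq H_n\preceq(1+\varepsilon)(\lambda_{\max}+q)I .
\end{equation}

Replace $W^\star$ by its equivalent copy nearest to $W^{(0)}$. For a feasible $W=W^\star+E$, let $\Delta$ be the projection of $E$ onto the tangent space at $W^\star$. For $k<N$, the constraint gives $E_k-\Delta_k=-\frac12W_k^\star E_k^\top E_k$. Hence $\|\Delta\|_F\le\|E\|_F\le2\|\Delta\|_F$ whenever $\|E\|_F\le1$.

In (a) and (c), the step $Z$ is a linear function of $\nabla g(W)$ whose coefficients are bounded by $N^C$ and $N^C$-Lipschitz in $W$. At $W^\star$ this function is the tangent projection followed by $P=\mu I$ in (a), and by $P=\calU\calF^{-1}\calU^*$ in (c). Also $\Retr(W_k-Z_k)=W_k-Z_k+O(\|Z_k\|_F^2)$. Lemma~\ref{lem:sample} thus gives
\begin{equation}\label{eq:lin}
\Delta^+=(I-PH_n)\Delta+O\big(N^C\Lambda\|E\|_F^2\big),\qquad\|E^+\|_F\le N^C\|E\|_F .
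\end{equation}
These constants do not depend on the choice of $K_0$. The second bound keeps $\|E^+\|_F\le1$ in the inductions below.

(a) Since $q\ge\lambda_{\min}$, we have $\mu(\lambda_{\max}+q)=2-\mu q\le2-\theta_N$. By \eqref{eq:spec}, $\|I-\mu H_n\|\le1-\theta_N/\kappa^2+2\varepsilon$. In the stated neighborhood, the remainder in \eqref{eq:lin} is at most $\varepsilon\|\Delta\|_F$. Induction on $t$ proves the claim.

(c) Use the norm $\calF(\calU^{-1}\Delta)^{1/2}$, in which $PH_n$ is self-adjoint. By \eqref{eq:sandwich}, $I-PH_n$ has norm at most $1-\kappa^{-2}+\varepsilon$. The new norm lies between $\lambda_{\min}^{1/2}\|\Delta\|_F$ and $\kappa\lambda_{\max}^{1/2}\|\Delta\|_F$, and these bounds differ by a factor at most $C\kappa N^{3/2}$. For $K_0$ large enough, the remainder adds at most $\varepsilon$ to the contraction factor at every step. Since $2\varepsilon\le\delta/\kappa^2$, induction proves the claim.

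(b) Let $D=\diag(\mu_k)$, acting layer by layer. The derivative of $t$ steps of RGD at $W^\star$ is $(I-DH_n)^t$. The assumed bound forces its norm to be at most $B\rho^t$. So $\rho$ is at least the spectral radius of $I-DH_n$, which is at least $1-2/\cond(D^{1/2}H_nD^{1/2})$. When $\kappa=1$, the map $\calU$ is an isometry that commutes with $D$. Restricting \eqref{eq:sandwich} to tuples of multiples of one skew-symmetric matrix gives
\[
\cond(D^{1/2}H_nD^{1/2})\ge(1+\delta)^{-1}\cond(D^{1/2}FD^{1/2}).
\]
Both bounds now follow from Lemma~\ref{lem:F}.
\end{proof}

The contraction factors do not depend on the width. For $\kappa=1$, the factor in (c) is just $\delta$. The sample size is optimal in $d$ up to a logarithm, since $H_n$ has rank at most $nd$ and the tangent space has dimension of order $Nd^2$. Once $n\ge d^2$, the radius of the neighborhood is also independent of $d$.

The linear guarantee of \cite{qin} holds for every choice of orthonormal layers. The next result shows that this feature is lost in the nonlinear case.

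\begin{theorem}\label{thm:worst}
Let $\sigma=\tanh$, $d\ge2$, $x\sim\mathcal N(0,I)$, and $W_k^\star=I$ for all $k$. For all large $N$, the population Hessian satisfies $\cond(H)\ge e^{c\sqrt N}$.
\end{theorem}
\begin{proof}
Let $\sigma_j$ be the $j$-fold iterate of $\tanh$. For real $s\ne0$, we have $s^{-2}+2/3\le\coth^2s\le s^{-2}+1$. Therefore
\[
(s^{-2}+j)^{-1}\le\sigma_j(s)^2\le3/(2j).
\]
Perturbing only the output layer shows that $\|H\|\ge c/N$.

Let $m=\lfloor N/200\rfloor$, $l=N-1-m$ and $R=1/(4\sqrt m)$. For a unit vector $(w_0,\dots,w_{m-1})$, take $A_{l+1+j}=w_j(e_1e_2^\top-e_2e_1^\top)$, and let the other $A_k$ vanish. Let $s,t$ be the first two coordinates of $p_l$, so that $|s|,|t|\le R/2$. Then
\[
\xi_N=\big(\Psi(s,t),-\Psi(t,s),0,\dots,0\big),\qquad\Psi(s,t)=\sum_{j<m}w_j\,\sigma_{m-j}'(\sigma_j(s))\,\sigma_j(t).
\]
For complex $|s|\le1/2$, we have $|\tanh s|\le|s|(1+|s|^2)$. Since $(1+4R^2)^m<2$, the first $m$ iterates map the disc of radius $R$ into the disc of radius $2R$. Using $\tanh'=1-\tanh^2$, we see that $\Psi$ is holomorphic and bounded by $\sqrt m$ on $|s|,|t|\le R$.

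There are fewer than $m$ monomials in $s,t$ of total degree below $\lfloor\sqrt m\rfloor$. We can therefore choose $w$ so that all their Taylor coefficients in $\Psi$ vanish. The Schwarz lemma, applied to $\lambda\mapsto\Psi(\lambda s,\lambda t)$ on $|\lambda|\le2$, gives $|\Psi(s,t)|\le\sqrt m\,2^{-\lfloor\sqrt m\rfloor}$ whenever $|s|,|t|\le R/2$. The smallest eigenvalue of $H$ is thus at most $m\,4^{-\lfloor\sqrt m\rfloor}$.
\end{proof}

By the argument for Theorem~\ref{thm:rates}(b), population RGD with any fixed common learning rate has local contraction factor at least $1-2e^{-c\sqrt N}$ at this teacher.

The closest earlier result is that of Qin, Tan and Zhu \cite{qin}, from whom we take the teacher model, the free layer and the algorithm. For $\sigma(z)=z$, formula \eqref{eq:F} gives the all-ones matrix. Its kernel is the rotational ambiguity that their distance factors out. A nonlinear activation removes this ambiguity, but weakly: rotating the basis of a late layer has curvature of order $N^{-3}$, while the largest curvature is of order one. This is the origin of the cubic rate.

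For random nonlinear networks, earlier work on the Fisher matrix obtains moments and the largest eigenvalue \cite{karakida}, the limiting eigenvalue distribution for one hidden layer \cite{pennington18}, and the limiting distribution for orthogonal weights conditionally on one input \cite{hayase}. These statements do not control the smallest eigenvalue of the full matrix, which determines the rate. Coupled RGD is a closed-form approximation of the natural gradient \cite{amari}. Martens and Grosse \cite{martens} proposed a block-tridiagonal approximation of the inverse Fisher matrix on heuristic and empirical grounds, and the exact natural gradient of deep linear networks was derived in \cite{bernacchia}. For $\kappa=1$, Theorem~\ref{thm:hessian} and Lemma~\ref{lem:F} prove that the block-tridiagonal structure is asymptotically exact for wide orthonormal nonlinear networks, and they identify the blocks.

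\section{Conclusion}

We have computed the Hessian of a wide orthonormal network with tanh-type activations at a random teacher, for depths up to a fixed power of the width. Local convergence of RGD takes a number of steps cubic in the depth, and fixed layerwise learning rates cannot change this. Coupling adjacent layers removes the depth from the contraction factor. The analysis assumes square layers and an odd activation, and we have not optimized the exponent in the width requirement. Convergence from a random initialization and the extension to ReLU are not addressed here.

\end{document}
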